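\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cenv}{\mathcal C^{\rm env}_\eps}
\newcommand{\Cpr}{\mathcal C^{\rm pr}_\eps}
\newcommand{\BV}{\mathcal I_{\rm BV}}
\newcommand{\AS}{\mathcal I_{\rm AS}}

\title{\bf Beyond a Single Condition Number: Stochastic Nonconvex Minimax Complexity for Every Modulus of Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the stochastic gradient complexity of smooth nonconvex minimax optimization when the inner problem has an arbitrary modulus of uniform concavity. For a quadratic modulus and zero-respecting algorithms, Zhang, Wu and Yang proved the lower bounds $\Omega(\kappa\eps^{-4})$ under bounded variance and $\Omega(\kappa^{3/2}\eps^{-3})$ under averaged smoothness. We extend both theorems to every modulus and every randomized algorithm. When the noise dominates, we match the new bounds for Moreau envelope stationarity, up to a constant in the first model and at most a squared logarithm in the second. Under averaged smoothness, the factor $\kappa^{3/2}$ turns out to combine condition numbers at two different length scales. For concavity of degree $q\ge2$, the optimal exponent of $1/\eps$ is $6-4/q$ under bounded variance and $\max\{5-4/q,\,6-8/q\}$ under averaged smoothness. For primal stationarity, each exponent is replaced by its maximum with $2q-2$. The lower bounds come from a zero-chain with two dual blocks, and the upper bounds from a proximal method with dyadic variance reduction.
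\end{abstract}

\section{Introduction}
This paper concerns the unconstrained problem
\begin{equation}
 \min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x):=\max_{y\in\R^{d_y}}f(x,y),
\end{equation}
where $f$ is $L$-smooth, concave in $y$, and accessible through unbiased stochastic gradients of variance at most $\sigma^2$. The task is to find an $\eps$-stationary point, starting from an initial gap of at most $\Delta$.

In the nonconvex-strongly-concave (NC-SC) case with condition number $\kappa$, Zhang, Wu and Yang~\cite{zwy} proved that zero-respecting algorithms need
\begin{equation}\label{eq:old}
 \Omega\Bigl(\frac{\kappa L\Delta\sigma^2}{\eps^4}\Bigr)
 \qquad\text{and}\qquad
 \Omega\Bigl(\frac{L\Delta}{\eps^2}\min\Bigl\{\frac{\kappa\sigma^2}{\eps^2},\frac{\kappa^{3/2}\sigma}{\eps}\Bigr\}\Bigr)
\end{equation}
calls to a bounded-variance (BV) oracle and an averaged-smooth (AS) oracle, respectively. Known methods attain these rates~\cite{sapd,spde}, so the exponents in \eqref{eq:old} cannot be raised.

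However, one number $\kappa$ describes the inner problem only coarsely. A concave function can be nearly flat over short distances and strongly curved over long ones. Then $\kappa$ is very large, or infinite as for $-\norm y^q$ with $q>2$, and \eqref{eq:old} does not tell us how hard the problem is. This leads to the following question.
\begin{quote}
\textit{How does the complexity depend on the whole modulus of concavity, and at which length scales does ill-conditioning matter?}
\end{quote}

\paragraph{Contributions.}
Let $\mu(t)$ be the curvature of $f(x,\cdot)$ guaranteed over distance $t$. Define
\begin{equation}\label{eq:scales}
 \rho(r):=\sup\{t>0:\mu(t)t^2\le Lr^2\},\qquad
 \kappa(r):=\frac{\rho(r)^2}{r^2},\qquad \kappa_\eps:=\kappa(\eps/L).
\end{equation}
First, we prove that every randomized algorithm needs
\begin{equation}\label{eq:new}
 \Omega\Bigl(\frac{\kappa_\eps L\Delta\sigma^2}{\eps^4}\Bigr)
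 \qquad\text{and}\qquad
 \Omega\Bigl(\frac{\kappa_\eps\Delta}{\eps^3}\,\sup_{r\ge\eps/L}\frac{\min\{\sigma,L\rho(r)\}^2}{r}\Bigr)
\end{equation}
calls in the BV and AS models (Theorems~\ref{thm:bv} and~\ref{thm:as}). For constant $\mu$, these are the bounds \eqref{eq:old}, under the same conditions on the parameters.

Second, we give matching algorithms for the same instance classes when $\sigma^2\ge\kappa_\eps\eps^2$. For Moreau envelope stationarity, the BV bounds agree up to a constant. The AS bounds agree up to a squared logarithm in general, and up to a constant for every degree $q\ne4$. Primal stationarity costs one more term, which we also identify (Theorem~\ref{thm:primal}).

Third, the AS bound shows that \eqref{eq:old} does not extend by substituting an effective condition number. For degree $q$, substituting $\kappa_\eps$ predicts the exponent $6-6/q$. This is too large for every $q\in(2,\infty)$, and the true exponent changes form at $q=4$; see Table~\ref{tab:main}. The result also refines \eqref{eq:old} inside the NC-SC class. The factor $\kappa^{3/2}$ persists on problems that are well conditioned beyond distance $\sigma/L$, and it decreases once that distance is made smaller (Corollary~\ref{cor:two}).

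\begin{table}[t]
\centering\small
\caption{Complexity of Moreau Envelope Stationarity as $\eps\to0$}\label{tab:main}
\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
Inner problem & Reference & Algorithms & BV & AS\\
\midrule
Strongly concave & \cite{zwy} & zero-respecting & $\Omega(\kappa\eps^{-4})$ & $\Omega(\kappa^{3/2}\eps^{-3})$\\
Concave, compact domain & \cite{wgy,songxu} & zero-respecting & $\Omega(\eps^{-6})$ & $\Omega(\eps^{-6})$\\
\midrule
Strongly concave & this paper & all & $\Theta(\kappa\eps^{-4})$ & $\Theta(\kappa^{3/2}\eps^{-3})$\\
Degree $2<q<4$ & this paper & all & $\Theta(\eps^{-6+4/q})$ & $\Theta(\eps^{-5+4/q})$\\
Degree $q=4$ & this paper & all & $\Theta(\eps^{-5})$ & $\widetilde\Theta(\eps^{-4})$\\
Degree $q>4$ & this paper & all & $\Theta(\eps^{-6+4/q})$ & $\Theta(\eps^{-6+8/q})$\\
\bottomrule
\end{tabular}
\end{table}

The quadratic lift of \cite{zwy} has essentially the same curvature at all distances, so a different hard instance is needed. Ours has two dual blocks. A \emph{gate} block of radius about $\rho(\eps/L)$ hides the next direction of a chain in a gradient of size $\eps/\sqrt{\kappa_\eps}$. A \emph{clock} block of radius about $\rho(r)$ turns this gradient on slowly, so noise of size $L\rho(r)$ can mask it without violating averaged smoothness. Advancing the clock uses about $\eps r$ of the gap. Optimizing over $r$ gives \eqref{eq:new}.

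\section{Related Literature}

\paragraph{Lower Bounds for NC-SC Problems.}
The deterministic bound $\Omega(\sqrt\kappa\eps^{-2})$ is due to \cite{li,zhang21}, and \cite{li} also gave a stochastic bound $\Omega(\kappa^{1/3}\eps^{-4})$. The linear dependence on $\kappa$ under BV was found by Zhou~\cite{zhou} and in \cite{zwy}. The AS bound appears in \cite{zwy} and in Song and Xu~\cite{songxu}, both for zero-respecting methods. W.~Wu et al.~\cite{fresh} determined the BV complexity of primal stationarity for all randomized algorithms, up to logarithms. Thus the constant-curvature case of our BV theorem is essentially known.

We use the zero-chains, Bernoulli masking and random rotations of \cite{carmon,arjevani}. Product weights similar to ours occur in \cite{songxu}. Flat links, radial penalties and an auxiliary interaction were used for minimax problems in \cite{fresh}. Our treatment of primal stationarity, by a two-point test and one final refinement, also follows that paper. The new element of the construction is the separation of the gate scale from the clock scale.

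\paragraph{Algorithms.}
SAPD+~\cite{sapd} and SPDE~\cite{spde} attain $O(\kappa\eps^{-4})$ under BV. Under AS, the $O(\kappa^3\eps^{-3})$ rate of SREDA~\cite{luo} has been improved to $O(\kappa^{3/2}\eps^{-3})$~\cite{spde}. Our method uses a proximal outer loop, as in \cite{sapd}, and a nested gradient estimator of the kind introduced in SNVRG~\cite{snvrg}. Binary-tree versions of that estimator are used in private optimization~\cite{asi}. Here the nesting improves the exponent, because the dual iterates move much less over long windows than the sum of their steps suggests.

\paragraph{Beyond Strong Concavity.}
For concave inner problems on a compact domain, $\Omega(\eps^{-6})$ bounds are known under BV~\cite{wgy} and AS~\cite{songxu}. Khan and Xu~\cite{khan} give variance-reduced upper bounds under a Kurdyka--\L ojasiewicz condition. Uniform convexity is classical in stochastic convex minimization~\cite{jn}, as is the device of treating it as strong convexity with an additive error~\cite{dgn}. We know of no earlier tight stochastic bounds for the nonconvex minimax classes of degree $2<q<\infty$.

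\section{Problem Setup and Oracle Complexity}
Norms are Euclidean or operator norms, $z=(x,y)$, and $[k]=\{1,\dots,k\}$. The symbols $c,c_i,C,C_i$ denote positive universal constants; $c$ and $C$ may change between occurrences.

\paragraph{Function class.}
A \emph{profile} is a nondecreasing function $\mu:(0,\infty)\to[0,L/8]$ that is not identically zero. We read $\mu(t)t^2$ as zero at $t=0$. The class $\mathcal F(L,\mu,\Delta)$ consists of all $f$, in any finite dimensions, with an $L$-Lipschitz gradient and
\begin{gather}
 f(x,y')\le f(x,y)+\ip{\nabla_yf(x,y)}{y'-y}-\tfrac12\mu(t)t^2,\qquad t=\norm{y'-y},\label{eq:conc}\\
 \Phi(0)-\inf\Phi\le\Delta,\qquad \Phi(0)-f(0,0)\le\Delta.\label{eq:gap}
\end{gather}
Monotonicity of $\mu$ is natural, since the exact modulus of uniform convexity of a convex function, divided by $t^2$, is nondecreasing~\cite[Section~3.5]{zal}. The cap $L/8$ is the condition $\kappa\ge8$ of \cite{zwy}. The second bound in \eqref{eq:gap} is absent from \cite{zwy}. It only strengthens a lower bound, and without some control of the dual initialization no finite upper bound exists~\cite[Theorem~3.6]{fresh}.

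The inner maximum is attained, and $\Phi$ is $L$-weakly convex. Hence the Moreau envelope
\[
 P(u):=\min_x\{\Phi(x)+L\norm{x-u}^2\}
\]
is differentiable. If the profile is positive everywhere, the maximizer is unique and $\Phi$ is differentiable too. We use the primal criterion only for such profiles.

\begin{lemma}[Scales]\label{lem:scales}
The function $\rho$ in \eqref{eq:scales} is finite, continuous and nondecreasing. It satisfies $\rho(r)\ge\sqrt8\,r$ and $\rho(\lambda r)\le\lambda\rho(r)$ for $\lambda\ge1$. The function $\nu(r):=L/\kappa(r)\le L/8$ is nondecreasing, and
\begin{equation}\label{eq:cross}
 \mu(t)\le\nu(r)\quad\text{for }t<\rho(r),\qquad \mu(t)\ge\nu(r)\quad\text{for }t>\rho(r).
\end{equation}
\end{lemma}

\paragraph{Oracle class.}
The class $\BV$ consists of pairs $(f,G)$ with $f\in\mathcal F(L,\mu,\Delta)$ and
\[
 \E G(z;\xi)=\nabla f(z),\qquad \E\norm{G(z;\xi)-\nabla f(z)}^2\le\sigma^2\qquad\text{for all }z.
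\]
Its subclass $\AS$ also requires
\begin{equation}\label{eq:as}
 \E\norm{G(z;\xi)-G(z';\xi)}^2\le L^2\norm{z-z'}^2\qquad\text{for all }z,z'.
\end{equation}
In the AS model, our $L$ is the constant written $\bar L$ in \cite{zwy}.

\subsection{Algorithm Class and Complexity}
In each round an algorithm chooses at most $K$ points and receives $G$ at these points for one fresh seed. Each point counts as one call. Queries and the output $\hat x$ may be arbitrary measurable functions of earlier responses and internal randomness.

Let $\Cenv(\mathcal I)$ be the smallest fixed budget of calls with which some algorithm guarantees $\E\norm{\nabla P(\hat x)}^2\le\eps^2$ on all of $\mathcal I$. Define $\Cpr(\mathcal I)$ in the same way with $\nabla\Phi$. Our lower bounds hold for every $K$, even if only the expected norm must be at most $\eps$. Our upper bounds use $K=1$ under BV and $K=2$ under AS, so AS upper bounds assume $K\ge2$.

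\subsection{Hard Instance Construction}
Fix a smooth nondecreasing $S:\R\to[0,1]$ with $S=0$ on $(-\infty,1/3]$ and $S=1$ on $[2/3,\infty)$. Fix a smooth bounded $h:\R\to\R$ with $h(t)=t$ on $[-2,2]$, $0\le h'\le1$ and $|h''|\le1/8$. It acts on vectors coordinatewise. For $a\in\R^T$, put
\[
 \pi_i(a):=S(a_i)\prod_{j>i}(1-S(a_j)),\qquad i=0,\dots,T,\qquad S(a_0):=1.
\]
These weights locate the last active coordinate of $a$. For $s\ge1$ and $i\in[T]$, let
\[
 Y_i(a):=\pi_i\Bigl(\frac a{3s}\Bigr),\qquad \chi_i(b):=\pi_{i-1}(b),\qquad
 \psi(t):=\int_0^tS(|\tau|)\Bigl(1-S\Bigl(\frac{|\tau|}{6s}\Bigr)\Bigr)d\tau .
\]
The chain has a primal variable $a$, a clock $b$ and a gate $v$, all in $\R^T$. For a small constant $\delta$, define
\begin{equation}\label{eq:B}
\begin{split}
 B(a,b,v):={}&-\sum_i\psi(a_i)+s^2\Bigl(\ip{Y(a)}{h(b)}-\tfrac12\norm{Y(a)}^2\Bigr)\\
 &+\delta\ip{\chi(b)}{h(v)}-\delta^3\sum_iS(v_i/\delta)h(a_i).
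\end{split}
\end{equation}
Coordinates activate in the order $v_1,a_1,b_1,v_2,\dots$.

Now choose two scales $0<r_0\le r_1$ and set
\begin{equation}\label{eq:par}
 s=\frac{r_1}{r_0},\quad \alpha=\frac{Lr_0^2}{192},\quad \beta=C_2r_0,\quad
 \ell_i=\frac{\rho(r_i)}{24},\quad \nu_i=\nu(r_i)\quad(i=0,1).
\end{equation}
Then $\alpha/\ell_0^2=3\nu_0$ and $\alpha s^2/\ell_1^2=3\nu_1$. Let $U\in\R^{d\times T}$ have orthonormal columns $U_1,\dots,U_T$. For $x\in\R^d$, $y=(y^1,y^0)\in\R^{2d}$ and a large radius $R$, write
\[
 \Lambda z:=\bigl(U^\top x/\beta,\ U^\top y^1/\ell_1,\ U^\top y^0/\ell_0\bigr),\qquad \zeta(z):=1-S(\norm z/R).
\]
The objective is
\begin{equation}\label{eq:f}
 f_U(z):=\frac{\alpha\delta^3}{2s\beta^2}\norm x^2
 -\sum_{i=0}^1\Bigl[\frac{3\nu_i}2\norm{y^i}^2+\frac L8\bigl(\norm{y^i}-2\ell_i\bigr)_+^2\Bigr]
 +\alpha\,\zeta(z)B(\Lambda z).
\end{equation}
We call the two positive-part terms \emph{walls}. For a noise level $\tilde\sigma\ge0$, set $\gamma=\alpha\delta/\ell_0$ and $1/p=1+\tilde\sigma^2/\gamma^2$. With $\xi\sim\mathrm{Bernoulli}(p)$, the oracle is
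\begin{equation}\label{eq:G}
 G_U(z;\xi):=\nabla f_U(z)+\Bigl(\frac\xi p-1\Bigr)\gamma\,\zeta(z)\,\bigl(0,\ 0,\ U\chi(U^\top y^1/\ell_1)\bigr).
\end{equation}
The noise lies in the gate block, but it varies only on the longer scale of the clock.

\begin{proposition}[Two-Scale Instance]\label{prop:inst}
There are universal $\delta\in(0,1/4]$, $C_2\ge1$ and $c_1\le1$ for which the following holds whenever $R$ exceeds a threshold independent of $d$ and $U$.
\begin{enumerate}[label=(\roman*)]
\item $f_U\in\mathcal F(L,\mu,5\alpha sT)$, and $f_U$ is strongly concave in $y$.
\item $G_U$ is unbiased with variance at most $\tilde\sigma^2$. It satisfies \eqref{eq:as} if $\tilde\sigma\le c_1L\rho(r_1)$.
\item Let $g=\alpha\delta^3/(3\beta)$. If $\norm{\nabla\Phi(x)}<g$ or $\norm{\nabla P(x)}<g$, then
\begin{equation}\label{eq:target}
 \norm x\le R\quad\text{and}\quad\ip{U_T}x\ge\beta/3.
\end{equation}
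\end{enumerate}
\end{proposition}

\subsection{Probabilistic Zero-Chain Mechanism}
When $\xi=0$, the noise in \eqref{eq:G} cancels the only component of the gradient along the next column of $U$. In high dimension, this limits all algorithms.

\begin{lemma}[Progress]\label{lem:prog}
Let $N\le T/(4p)$, let $d$ be sufficiently large, and draw $U$ uniformly. The output of any algorithm with at most $N$ calls satisfies \eqref{eq:target} with probability at most $1/2$.
\end{lemma}

\begin{proposition}[Lower Bound at Scale $r$]\label{prop:lb}
Let $r\ge\eps/L$, $\eps r\le c_0\Delta$ and $0\le\tilde\sigma\le\sigma$. For either criterion, the complexity of $\BV$ is at least
\begin{equation}\label{eq:lbr}
 c\,\frac{\Delta}{\eps r}\Bigl(1+\frac{\kappa_\eps\tilde\sigma^2}{\eps^2}\Bigr).
\end{equation}
The same is true of $\AS$ if $\tilde\sigma\le c_1L\rho(r)$.
\end{proposition}
Appendices~\ref{app:pre}--\ref{app:prog} prove the statements of this section. We take $c_0\le1/16$ throughout.

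\section{The Bounded Variance Case}
Under BV, only the condition number at scale $\eps/L$ enters the bound.

\begin{theorem}[Bounded Variance]\label{thm:bv}
For every profile, every $\sigma\ge0$ and $0<\eps^2\le c_0L\Delta$, the complexity of $\BV$ under either criterion is at least
\begin{equation}\label{eq:bvl}
 c\,\frac{L\Delta}{\eps^2}\max\Bigl\{1,\frac{\kappa_\eps\sigma^2}{\eps^2}\Bigr\}.
\end{equation}
If also $\sigma^2\ge\kappa_\eps\eps^2$, then $\Cenv(\BV)\le C\kappa_\eps L\Delta\sigma^2\eps^{-4}$.
\end{theorem}
The extra condition says that $\sigma\ge L\rho(\eps/L)$. For $\sigma>0$ and a positive profile, it holds for all small $\eps$.

\paragraph{Proof Sketch.}
The lower bound is Proposition~\ref{prop:lb} at $r=\eps/L$. For the upper bound, \eqref{eq:cross} shows that $f(x,\cdot)$ is $(L/\kappa_\eps)$-strongly concave up to an additive error $\eps^2/(2L)$. This suffices to estimate $\nabla P$ to accuracy $O(\eps)$ with $O(\kappa_\eps\sigma^2/\eps^2)$ calls from a warm start. We take $O(L\Delta/\eps^2)$ normalized steps on $P$. Appendix~\ref{app:bv} gives the details.

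\paragraph{Comparison with Existing Results.}
The profile $\mu\equiv L/\kappa$ gives the bound of \cite[Theorem~4.1]{zwy}. The profile $\mu(t)=(L/8)\mathbf 1\{t\ge D\}$ is an unconstrained analogue of a dual domain of size $D$. For small $\eps$ it has $\kappa_\eps=L^2D^2/\eps^2$, which gives the rate $L^3D^2\Delta\sigma^2\eps^{-6}$ found in \cite{wgy}.

\section{The Averaged-Smooth Case}
Under AS, a whole range of scales is relevant. Define
\[
 W(r):=\frac{\min\{\sigma,L\rho(r)\}^2}{r},\qquad r_\sigma:=\min\{r\ge\eps/L:L\rho(r)\ge\sigma\}.
\]

\begin{theorem}[Averaged Smoothness]\label{thm:as}
For every profile, every $\sigma\ge0$ and every $\eps>0$ with $\eps r_\sigma\le c_0\Delta$, the complexity of $\AS$ under either criterion is at least
\begin{equation}\label{eq:asl}
 c\max\Bigl\{\frac{L\Delta}{\eps^2},\ \frac{\kappa_\eps\Delta}{\eps^3}\sup_{r\ge\eps/L}W(r)\Bigr\}.
\end{equation}
If also $\sigma^2\ge\kappa_\eps\eps^2$, then
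\begin{equation}\label{eq:asu}
 \Cenv(\AS)\le C\,\frac{\kappa_\eps\Delta}{\eps^3}\Bigl(\sum_{j\ge0}\sqrt{W(2^j\eps/L)}\Bigr)^2.
\end{equation}
\end{theorem}
Since $W(r)=\sigma^2/r$ for $r\ge\sigma/L$, the two bounds differ by at most $O(\log^2(2\sigma/\eps))$. They have the same order whenever the series is comparable to its largest term.

\subsection{Proof Sketch}
The lower bound is Proposition~\ref{prop:lb} at the best scale. For the upper bound, the proximal center moves by at most $\eps/L$ per step. Over $2^j$ steps, the associated saddle point therefore moves by only $O(\rho(2^j\eps/L))$. We estimate the gradient change across each dyadic window directly, using paired samples. Maintaining the required accuracy $\eps/\sqrt{\kappa_\eps}$ at level $j$ alone costs about $\kappa_\eps\Delta\eps^{-3}W(2^j\eps/L)$. Dividing the error among the levels gives \eqref{eq:asu}. See Appendix~\ref{app:as}.

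\subsection{Bounds for Primal Stationarity}
A small primal gradient requires locating the inner maximizer within about $\eps/L$. The curvature at that distance determines the additional cost.

\begin{theorem}[Primal Stationarity]\label{thm:primal}
Let the profile be positive. Assume all the hypotheses of Theorem~\ref{thm:bv} or of Theorem~\ref{thm:as}, and let $\underline N$ and $\overline N$ be the lower and upper bounds stated there. For the corresponding class $\mathcal I$,
\[
 c\Bigl(\underline N+\frac{L^2\sigma^2}{\mu(128\eps/L)^2\,\eps^2}\Bigr)\le\Cpr(\mathcal I)\le
 C\Bigl(\overline N+\frac{L^2\sigma^2}{\mu(c\eps/L)^2\,\eps^2}\Bigr).
\]
\end{theorem}
The proof is in Appendix~\ref{app:primal}. For a constant profile, the added term is the $\kappa^2\sigma^2/\eps^2$ of \cite{fresh}.

\subsection{Consequences and Comparison with Existing Results}
For $\mu\equiv L/\kappa$ we have $\rho(r)=\sqrt\kappa\,r$, and so
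\[
 r_\sigma=\max\Bigl\{\frac\eps L,\frac{\sigma}{L\sqrt\kappa}\Bigr\},\qquad
 \sup_{r\ge\eps/L}W(r)=L\min\Bigl\{\frac{\sigma^2}\eps,\sqrt\kappa\,\sigma\Bigr\}.
\]
Thus Theorem~\ref{thm:as} contains the bound of \cite[Theorem~5.1]{zwy} and its envelope version, now for all randomized algorithms. Nonconstant profiles give new rates.

\begin{corollary}[Concavity of Degree $q$]\label{cor:q}
Fix $L,\Delta,\sigma,\lambda>0$ and $q\ge2$, and let $\mu(t)=\min\{\lambda t^{q-2},L/8\}$. As $\eps\to0$,
\[
 \Cenv(\BV)=\Theta\bigl(\eps^{-(6-4/q)}\bigr),\qquad
 \Cenv(\AS)=\Theta\bigl(\eps^{-\max\{5-4/q,\,6-8/q\}}\bigr),
\]
except that the AS upper bound has an extra factor $\log^2(1/\eps)$ at $q=4$. For every $q\ge2$,
\[
 \Cpr(\BV)=\Theta\bigl(\eps^{-\max\{6-4/q,\,2q-2\}}\bigr),\qquad
 \Cpr(\AS)=\Theta\bigl(\eps^{-\max\{5-4/q,\,2q-2\}}\bigr).
\]
\end{corollary}
\begin{proof}
Here $\rho(r)=\max\{(Lr^2/\lambda)^{1/q},\sqrt8\,r\}$, so $\kappa_\eps\asymp\eps^{4/q-2}$, and $r_\sigma$ is constant for small $\eps$. Also $W(r)\asymp r^{4/q-1}$ for $r\le r_\sigma$. The supremum and the squared series are both $\Theta(1)$ if $q<4$, and both $\Theta(\eps^{4/q-1})$ if $q>4$. At $q=4$ they are $\Theta(1)$ and $\Theta(\log^2(1/\eps))$. The added term in Theorem~\ref{thm:primal} is $\Theta(\eps^{2-2q})$, and it dominates when $q\ge4$.
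\end{proof}

\begin{corollary}[Two Condition Numbers]\label{cor:two}
Let $8\le\kappa_2\le\kappa_1$. Let $\mu(t)=L/\kappa_1$ for $t<D$ and $\mu(t)=L/\kappa_2$ for $t\ge D$. If $\sqrt{\kappa_1}\,\eps\le LD\le\sigma$ and $\eps\sigma\le c_0L\Delta\sqrt{\kappa_2}$, then
\[
 \Cenv(\AS)=\Theta\Bigl(\frac{\kappa_1L\Delta}{\eps^3}\bigl(\sqrt{\kappa_1}\,LD+\sqrt{\kappa_2}\,\sigma\bigr)\Bigr)
\]
with universal constants.
\end{corollary}
\begin{proof}
Now $\rho(r)=\max\{\min\{\sqrt{\kappa_1}r,D\},\sqrt{\kappa_2}r\}$, $\kappa_\eps=\kappa_1$ and $r_\sigma\le\sigma/(L\sqrt{\kappa_2})$. On four consecutive intervals, $W$ is proportional to $r$, $1/r$, $r$ and $1/r$. Its values at the ends of the two increasing pieces are $L^2D\sqrt{\kappa_1}$ and $L\sigma\sqrt{\kappa_2}$. The series is geometric on each interval.
\end{proof}
All of these problems are NC-SC with condition number at most $\kappa_1$. Taking $D=\sigma/L$ and $\kappa_2=8$ gives the rate \eqref{eq:old} on a much smaller class. When $LD\ll\sigma$ and $\kappa_2\ll\kappa_1$, our algorithm is faster than that rate.

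\section{Conclusion and Future Work}
We extended the NC-SC lower bounds of \cite{zwy} to arbitrary moduli of concavity and arbitrary randomized algorithms, and gave algorithms with the same exponents. The envelope complexity depends on a single scale under bounded variance. Under averaged smoothness it depends on two, which coincide in their effect only for special profiles such as the constant one.

We have not determined the logarithmic factor for critical profiles such as $q=4$. We also do not give matching bounds when $\sigma^2<\kappa_\eps\eps^2$. Finally, our hard instances are high-dimensional, and their stochastic oracles need not be gradients of concave sample losses.

\appendix
\section{Preliminaries}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
The function $\mu(t)t^2$ is nondecreasing, unbounded and at most $Lt^2/8$. Hence $\rho$ is finite, nondecreasing and at least $\sqrt8\,r$. If $\mu(t)t^2\le L\lambda^2r^2$ with $\lambda\ge1$, then $\mu(t/\lambda)(t/\lambda)^2\le Lr^2$. This proves $\rho(\lambda r)\le\lambda\rho(r)$, which gives continuity of $\rho$ and monotonicity of $\nu$.

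For $t<t'<\rho(r)$ we have $\mu(t)\le\mu(t')\le Lr^2/t'^2$. For $t>t'>\rho(r)$ the inequalities reverse. Letting $t'\to\rho(r)$ proves \eqref{eq:cross}.
\end{proof}

\begin{lemma}[Walls]\label{lem:wall}
Let $\omega(y)=(\norm y-\ell)_+^2$. Then $\nabla\omega$ is $2$-Lipschitz, and for $t=\norm{y'-y}$,
\[
 \omega(y')-\omega(y)-\ip{\nabla\omega(y)}{y'-y}\ge(t^2-4\ell t)_+.
\]
\end{lemma}
\begin{proof}
The function $\omega$ is the squared distance to a ball. It is therefore convex, with $2$-Lipschitz gradient $2(y-\Pi y)$, where $\Pi$ projects onto the ball. The gradient of $\norm y^2-\omega(y)$ has norm at most $2\ell$, so the linearization error of this difference is at most $4\ell t$.
\end{proof}

\begin{lemma}[Product weights]\label{lem:pi}
The vector $\pi(a)$ is a probability vector. For every $\theta\in[-1,1]^{T+1}$, the gradient and Hessian of $\ip\theta{\pi(\cdot)}$ have norm at most a universal $C_\pi\ge1$. In particular, $\pi$ is $C_\pi$-Lipschitz.
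\end{lemma}
\begin{proof}
Write $S_j=S(a_j)$. Let $X_0=1$, let $X_j\sim\mathrm{Bernoulli}(S_j)$ independently, and let $I$ be the last index with $X_I=1$. Then $\pi(a)$ is the law of $I$, and $M=\ip\theta{\pi(a)}=\E\theta_I$ is multilinear in the $S_j$. Changing $X_j$ affects $I$ only if all later variables vanish. Hence, for $j<k$,
\[
 \Bigl|\frac{\partial M}{\partial S_j}\Bigr|\le2\prod_{l>j}(1-S_l),\qquad
 \Bigl|\frac{\partial^2M}{\partial S_j\partial S_k}\Bigr|\le2\prod_{l>j,\,l\ne k}(1-S_l).
\]
Since $S\ge0$, Taylor's formula gives $(S')^2\le2\norm{S''}_\infty S$. Thus the squared gradient norm, and the squared Frobenius norm of the off-diagonal part of the Hessian, are at most constant multiples of
\[
 \sum_jS_j\prod_{l>j}(1-S_l)\qquad\text{and}\qquad\sum_{j<k}S_jS_k\prod_{l>j,\,l\ne k}(1-S_l).
\]
Each is a sum of probabilities of disjoint events, so each is at most one. The diagonal Hessian entries have magnitude at most $2\norm{S''}_\infty$.
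\end{proof}

\section{The two-scale chain and proof of Proposition~\ref{prop:inst}}
\subsection{The unscaled chain}
Define
\[
 \phi(a,b,v):=\frac{\delta^3}{2s}\norm a^2-\frac{s^2}2\norm b^2-\frac12\norm v^2+B(a,b,v),\qquad
 \varphi(a):=\max_{b,v}\phi(a,b,v).
\]
We have $|\psi|\le4s$, $|\psi''|\le C$ and $\psi'\ge0$. Moreover, $\psi'(t)=0$ for $|t|\le1/3$, and $\psi'(t)=1$ for $2/3\le|t|\le2s$.

\begin{lemma}\label{lem:chain}
For a sufficiently small universal $\delta\le1/4$ and all $T,s\ge1$:
\begin{enumerate}[label=(\alph*)]
\item In the variables $(a,sb,v)$, the Hessian of $B$ has norm at most a universal $C_1$. Its block in $(sb,v)$ has norm at most $1/4$.
\item The maximizer satisfies $s^2\norm{b^*-Y(a)}^2+\norm{v^*}^2\le4\delta^2$. In particular, $\norm{b^*},\norm{v^*}<2$.
\item $\phi(0,0,0)=0$, $\varphi(0)\le1$ and $\varphi\ge-4sT$.
\item If $a_T<2/3$, then $\norm{\nabla\varphi(a)}\ge\delta^3/3$.
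\item Suppose $k\ge0$ and $|a_j|,|b_j|,|v_j|\le\delta/4$ for all $j>k$. For these $j$, we have $\partial_{a_j}B=\partial_{b_j}B=0$ and $\partial_{v_j}B=\delta\chi_j(b)$. Also $\chi_j(b)=0$ for $j>k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the four terms of \eqref{eq:B}. The first has a bounded diagonal Hessian in $a$.

For the second, Lemma~\ref{lem:pi} gives $\norm{\nabla Y}\le C_\pi/(3s)$ and $\norm{\nabla^2\ip\theta Y}\le C_\pi\norm\theta_\infty/(9s^2)$. Use the latter with $\theta=h(b)-Y(a)$. The primal and mixed blocks are then $O(1)$. The dual block is $\operatorname{diag}(Y_ih''(b_i))$, of norm at most $1/8$.

The Hessian of the third term is $O(\delta)$, by Lemma~\ref{lem:pi} and boundedness of $h$. The fourth term is separable, with second derivatives $O(\delta)$. A small $\delta$ gives the claim.

(b) By (a), $\phi$ is $(3/4)$-strongly concave in $(sb,v)$. At $(b,v)=(Y(a),0)$, its gradient in these variables is $(0,\delta\chi(Y(a)))$, of norm at most $\delta$. The maximizer is therefore within distance $4\delta/3$.

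(c) We have $\phi(a,Y(a),0)=\delta^3\norm a^2/(2s)-\sum_i\psi(a_i)\ge-4sT$ and $Y(0)=0$. The gradient bound in (b) gives $\varphi(0)\le2\delta^2/3$.

(d) Since $h(b^*)=b^*$, Danskin's theorem gives
\[
 \partial_i\varphi(a)=\frac{\delta^3}sa_i-\psi'(a_i)+s^2\ip{\partial_iY(a)}{b^*-Y(a)}-\delta^3S(v_i^*/\delta)h'(a_i).
\]
The second and fourth terms are nonpositive. The third has magnitude at most $C_\pi\delta$ by (b), and it vanishes if $a_i\le s$.

If $2/3\le|a_i|\le2s$ for some $i$, then $\partial_i\varphi\le2\delta^3-1+C_\pi\delta\le-1/2$ for small $\delta$. If $a_i<-2s$ for some $i$, then $\partial_i\varphi\le-2\delta^3$.

Otherwise, every coordinate has $|a_i|<2/3$ or $a_i>2s$. Let $k$ be the last index of the second kind, or zero if there is none. Then $k<T$ and $Y(a)=\mathbf e_k$, where $\mathbf e_0:=0$. Near $b=\mathbf e_k$, the map $\chi$ is constant and equal to $\mathbf e_{k+1}$. Since $S'(0)=S'(1)=0$, the dual gradient vanishes at $(b,v)=(\mathbf e_k,\delta\mathbf e_{k+1})$. This point is therefore the maximizer, and
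\[
 \partial_{k+1}\varphi(a)\le\tfrac23\delta^3-\delta^3=-\delta^3/3.
\]

(e) For $j>k$, both $S$ and $S'$ vanish at $a_j/(3s)$, at $b_j$ and at $v_j/\delta$. Also $\psi'(a_j)=0$ and $h'(v_j)=1$. Hence $Y_j(a)$, $\pi_j(b)$, $\partial_jY(a)$ and $\partial_j\chi(b)$ vanish. Differentiating \eqref{eq:B} gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inst}}
\paragraph{Smoothness.}
For fixed $T$ and $s$, both $B$ and $\nabla B$ are bounded. Also $\norm{\nabla\zeta}\le C/R$ and $\norm{\nabla^2\zeta}\le C/R^2$ in every dimension. For large $R$, the Hessian of $\alpha\zeta\cdot(B\circ\Lambda)$ thus differs from $\alpha\zeta\nabla^2(B\circ\Lambda)$ by at most $\nu_0/4$ in norm.

Let $\mathsf N=\operatorname{diag}(\nu_1I,\nu_0I)$. By \eqref{eq:par} and Lemma~\ref{lem:chain}(a), the dual block of $\alpha\nabla^2(B\circ\Lambda)$ lies between $\pm\frac34\mathsf N$. Without the walls, the dual Hessian of $f_U$ therefore lies between $-4\mathsf N$ and $-2\mathsf N$.

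Apart from the cutoff error, the primal and mixed blocks have norms at most $(C_1+1)\alpha/\beta^2$ and $C_1\sqrt{3\nu_1\alpha}/\beta$. A universal $C_2$ makes each at most $L/64$. The walls contribute $L/4$. Hence $\nabla f_U$ is Lipschitz with constant at most
\[
 4\nu_1+L/4+L/32+\nu_0/2\le7L/8.
\]

\paragraph{Concavity.}
Let $t_i=\norm{y'^i-y^i}$, $t^2=t_0^2+t_1^2$ and $\rho_i=\rho(r_i)$. The Hessian bound and Lemma~\ref{lem:wall} give
\[
 \mathcal D:=f_U(x,y)+\ip{\nabla_yf_U(x,y)}{y'-y}-f_U(x,y')\ge
 \sum_{i=0}^1\Bigl[\nu_it_i^2+\frac L8\Bigl(t_i^2-\frac{\rho_it_i}3\Bigr)_+\Bigr].
\]
In particular, $f_U$ is strongly concave in $y$. Using \eqref{eq:cross} and $\nu_0\le\nu_1\le L/8$, we obtain
\[
 \mathcal D\ge
 \begin{cases}
 \nu_0t^2\ge\mu(t)t^2,& t<\rho_0,\\[2pt]
 \nu_1(t^2-\rho_0t_0/3)\ge\frac23\mu(t)t^2,&\rho_0\le t<\rho_1,\\[2pt]
 \frac L8\bigl(t^2-\rho_1(t_0+t_1)/3\bigr)\ge\bigl(1-\frac{\sqrt2}3\bigr)\mu(t)t^2,&t\ge\rho_1.
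 \end{cases}
\]
Each case implies \eqref{eq:conc}.

\paragraph{Gaps and stationarity.}
Suppose $\norm x<R/4$ and put $a=U^\top x/\beta$. By Lemma~\ref{lem:chain}(b), the walls vanish near $y=(\ell_1Ub^*,\ell_0Uv^*)$. For large $R$, also $\zeta=1$ near $(x,y)$. This $y$ is then a critical point of $f_U(x,\cdot)$, hence its maximizer, and
\[
 \Phi(x)=\alpha\varphi(a)+\frac{\alpha\delta^3}{2s\beta^2}\norm{(I-UU^\top)x}^2.
\]
If $\norm x\ge R/4$ and $R$ is large, the primal quadratic dominates the bounded term. Then $\Phi(x)\ge f_U(x,0)\ge0$, and $\norm{\nabla_xf_U(x,y)}\ge g$ for every $y$. Lemma~\ref{lem:chain}(c) now bounds both gaps in \eqref{eq:gap} by $5\alpha sT$. This completes (i).

By Lemma~\ref{lem:chain}(d), $\norm{\nabla\Phi(x)}<g$ forces $\norm x<R/4$ and $\ip{U_T}x\ge2\beta/3$. If instead $\norm{\nabla P(x)}<g$, let $x^+$ be the proximal point of $x$. Since $\nabla P(x)=\nabla\Phi(x^+)=2L(x-x^+)$, the preceding conclusion holds at $x^+$, and $\norm{x-x^+}<g/(2L)\le\beta/3$. This proves (iii).

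\paragraph{Oracle.}
The factor $(\xi/p-1)\gamma$ has mean zero and variance $\tilde\sigma^2$. It multiplies a vector field of norm at most one. For large $R$, that field has Lipschitz constant at most $C_\pi/\ell_1+C/R\le48C_\pi/\rho(r_1)$. With $c_1=1/(384C_\pi)$, the noise adds at most $L/8$ to the root-mean-square Lipschitz constant. This proves (ii).\qed

\section{The progress bound and the stationarity lower bound}\label{app:prog}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
Each of the three blocks of $G_U(z;\xi)$ is a scalar multiple of the corresponding block of $z$, plus a vector $U\theta$. The scalar and the coefficient vector $\theta$ are known functions of $(z,\Lambda z,\xi)$. If $\norm z>R$, then $\theta=0$. By Lemma~\ref{lem:chain}(e) and \eqref{eq:G},
\begin{equation}\label{eq:supp}
 \text{if all entries of $\Lambda z$ with index $j>k$ lie in $[-\delta/4,\delta/4]$, then }\operatorname{supp}\theta\subseteq[k+\xi].
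\end{equation}
Indeed, for $j>k$ the coefficient is $(\xi/p)\gamma\zeta\chi_j$ in the gate block and zero in the others.

Let $J_t=\min\{T,\xi_1+\dots+\xi_t\}$. Markov's inequality gives $\Pr(J_N=T)\le1/4$. Now fix the seeds and the algorithm's randomness. Consider an auxiliary run in which every coefficient vector in round $t$ is truncated to $[J_t]$.

Write $U$ as the first $T$ columns of a Haar orthogonal matrix $O$. In round $t$, the auxiliary run needs only $O^\top w$ for each query block $w$, followed by $O\mathbf e_j$ for $j\le J_t$. Treat the output as one last such $w$. Let $\mathcal W$ be the span of the blocks and columns processed so far. Its dimension is at most $n=3N+1+T$.

Conditionally on all these products, $O^\top$ restricted to $\mathcal W^\perp$ is a uniform isometry onto $(O^\top\mathcal W)^\perp$. This follows by induction. Each new vector is determined by the past, and a uniform isometry, conditioned on the image or preimage of one vector, remains uniform on the orthogonal complements.

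Whenever a new block $w$ lies outside $\mathcal W$, record its normalized component $e$ orthogonal to $\mathcal W$. Conditional uniformity gives $\E\norm{U^\top e}^2\le T/(d-n)$. The recorded vectors are the orthonormal columns of a matrix $E$, and $\E\norm{U^\top E}_F^2\le nT/(d-n)$. Fix $\tau\in(0,1/2]$ with
\[
 2\tau R\le(\delta/4)\min\{\beta,\ell_0\}.
\]
For large $d$, the event $\norm{U^\top E}\le\tau$ has probability at least $3/4$.

A block queried in round $t$ has the form $w=E\eta+U\eta'$ with $\operatorname{supp}\eta'\subseteq[J_{t-1}]$. On the above event, $\norm w\ge\norm{(I-UU^\top)E\eta}\ge\norm\eta/2$. Hence
\[
 |\ip{U_j}w|\le2\tau\norm w\qquad(j>J_{t-1}).
\]
As $\ell_0\le\ell_1$, \eqref{eq:supp} applies with $k=J_{t-1}$ to every query of norm at most $R$. No truncation changes a response, so the true and auxiliary runs coincide. If also $J_N<T$ and $\norm{\hat x}\le R$, the same estimate gives $|\ip{U_T}{\hat x}|\le\delta\beta/4<\beta/3$. A union bound finishes the proof.
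\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Set $C_3=2304C_2/\delta^3$, $r_0=C_3\eps/L$ and $r_1=C_3r$. Then
\[
 g=4\eps,\qquad \alpha s=\frac{C_3^2\eps r}{192},\qquad
 \gamma=\frac{\delta Lr_0^2}{8\rho(r_0)}\le\frac{C_3^2\eps}{\sqrt{\kappa_\eps}}.
\]
Take $T=\lfloor\Delta/(5\alpha s)\rfloor$. For small $c_0$, we have $T\ge1$ and $T\ge c\Delta/(\eps r)$. Since $\rho(r_1)\ge\rho(r)$, Proposition~\ref{prop:inst} places every $(f_U,G_U)$ in the required class.

If $N\le T/(4p)$, Lemma~\ref{lem:prog} and averaging give a fixed $U$ for which the output fails \eqref{eq:target} with probability at least $1/2$. Both expected gradient norms are then at least $2\eps$. Finally, $T/(4p)=(T/4)(1+\tilde\sigma^2/\gamma^2)$ is at least \eqref{eq:lbr}.
\end{proof}

\section{Proof of Theorem~\ref{thm:bv}}\label{app:bv}
Proposition~\ref{prop:lb} with $r=\eps/L$ and $\tilde\sigma=\sigma$ gives \eqref{eq:bvl}. We develop the algorithm in a form that also serves the AS model.

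\subsection{Proximal saddle points}
For a center $u$, let $F_u(x,y)=f(x,y)+L\norm{x-u}^2$ and $V_u=(\nabla_xF_u,-\nabla_yF_u)$. The field $V_u$ is $3L$-Lipschitz. The function $F_u$ is $L$-strongly convex in $x$. It is concave in $y$ and tends to $-\infty$ as $\norm y\to\infty$. It therefore has a saddle point; let $z^*(u)=(x^*(u),y^*(u))$ be the one of least norm. Then
\[
 \nabla P(u)=2L(u-x^*(u))=\nabla_xf(z^*(u)).
\]
Adding the convexity and concavity inequalities at $z$ and at $z'$ gives
\begin{equation}\label{eq:mono}
 \ip{V_u(z)-V_u(z')}{z-z'}\ge L\norm{x-x'}^2+\mu(t)t^2,\qquad t=\norm{y-y'}.
\end{equation}

\begin{lemma}\label{lem:move}
If $\norm{u-u'}\le r$, then $\norm{z^*(u)-z^*(u')}^2\le2\rho(r)^2$. Also $\norm{z^*(0)}^2\le5\rho(\sqrt{2\Delta/L})^2$.
\end{lemma}
\begin{proof}
Let $a$ and $t$ be the primal and dual distances between the two saddle points. By \eqref{eq:mono}, $La^2+\mu(t)t^2\le2Lra$. Thus $a\le2r$ and $\mu(t)t^2\le Lr^2$, so $a^2+t^2\le2\rho(r)^2$.

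For $u=0$, strong convexity gives $f(0,y^*)\ge P(0)+\frac L2\norm{x^*}^2$, and $P(0)\ge\Phi(0)-\Delta$. Hence $\norm{x^*}^2\le2\Delta/L$. Moreover, both $y^*$ and $0$ maximize $f(0,\cdot)$ to within $\Delta$. By \eqref{eq:conc}, both lie within $\rho(\sqrt{2\Delta/L})$ of a fixed exact maximizer.
\end{proof}

\subsection{The inner method}
Call a pair $(\nu,\varrho)$ \emph{admissible} if $0<\nu\le L/8$ and $\mu(t)t^2\ge\nu(t^2-\varrho^2)$ for all $t$. Increasing $\varrho$ preserves admissibility. An \emph{epoch} consists of the steps
\[
 z_{i+1}=z_i-\eta\bigl(V_u(z_i)+e+\omega_i\bigr),\quad 0\le i<m,\qquad
 \eta=\frac\nu{64L^2},\quad m=\Bigl\lceil\frac6{\eta\nu}\Bigr\rceil,
\]
where $e$ is a bias and $\omega_i$ is sampling noise. It returns $z_m$ and $\bar x=m^{-1}\sum_{i<m}x_i$. An estimate of $\nabla f$ yields an estimate of $V_u$ whose bias and noise have the same norms.

\begin{lemma}\label{lem:epoch}
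Let $(\nu,\varrho)$ be admissible. Let $u,z_0,e$ be determined before the epoch, with $\E\norm e^2\le\nu^2\varrho^2$. Suppose that, given the past, $\omega_i$ has mean zero and second moment at most $L^2(\norm{z_i-z_0}^2+\varrho^2)$. Put
\[
 d_i=\E\norm{z_i-z^*(u)}^2,\qquad H_i=\E\ip{V_u(z_i)}{z_i-z^*(u)}.
\]
Then
\[
 d_m\le\frac{d_0}8+8\varrho^2,\qquad
 L\,\E\norm{\bar x-x^*(u)}^2\le\frac1m\sum_{i<m}H_i\le\nu(2d_0+7\varrho^2).
\]
\end{lemma}
\begin{proof}
Expand the square and apply Young's inequality to the bias:
\begin{align}
 d_{i+1}&\le d_i-2\eta H_i+\eta\nu(d_i+\varrho^2)+\eta^2\bigl[18L^2d_i+2\nu^2\varrho^2+L^2(2d_i+2d_0+\varrho^2)\bigr]\notag\\
 &\le d_i-2\eta H_i+\eta\nu\bigl(\tfrac32d_i+\tfrac1{32}d_0+2\varrho^2\bigr).\label{eq:rec}
\end{align}
By \eqref{eq:mono}, $H_i\ge\nu(d_i-\varrho^2)$. Therefore
\[
 d_{i+1}\le(1-\eta\nu/2)d_i+\eta\nu(d_0/32+4\varrho^2),
 \quad\text{so}\quad d_i\le\exp(-i\eta\nu/2)d_0+d_0/16+8\varrho^2.
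\]
This gives the first claim, as well as $d_i\le2d_0+8\varrho^2$. Summing \eqref{eq:rec} then bounds the average of the $H_i$. Finally, $H_i\ge L\,\E\norm{x_i-x^*(u)}^2$ by \eqref{eq:mono}, and Jensen's inequality applies.
\end{proof}

A \emph{plain epoch} averages $\lceil\sigma^2/(L\varrho)^2\rceil$ fresh gradients in each step. It satisfies the lemma with $e=0$.

Suppose $d_0\le16\cdot2^I\varrho^2$. Run plain epochs with squared radii $2^{I-1}\varrho^2,\dots,2\varrho^2,\varrho^2$. By induction, the mean squared distance after each epoch is at most $16$ times its squared radius. We call this sequence a \emph{warm-up}. It reaches mean squared distance at most $16\varrho^2$ using
\begin{equation}\label{eq:warm}
 O\Bigl(\frac{L^2}{\nu^2}\Bigl(I+\frac{\sigma^2}{L^2\varrho^2}\Bigr)\Bigr)\quad\text{calls}.
\end{equation}

\subsection{The outer method}
Set $r=\eps/L$, $\nu=\nu(r)$, $\varrho=\rho(r)$ and $n=2\lceil L\Delta/\eps^2\rceil$. The pair $(\nu,\varrho)$ is admissible by \eqref{eq:cross}, and
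\[
 \nu\varrho^2=\eps^2/L,\qquad \nu^2\varrho^2=\eps^2/\kappa_\eps,\qquad L^2\varrho^2=\kappa_\eps\eps^2,\qquad m=O(\kappa_\eps^2).
\]
Let $u_0=0$. Lemmas~\ref{lem:scales} and~\ref{lem:move} give $\norm{z^*(0)}^2\le5n\varrho^2$. Obtain $w_0$ by a warm-up from the origin with $I=\lceil\log_2n\rceil$.

For $k=0,\dots,n-1$, run an epoch with center $u_k$ from $w_k$. Call its outputs $w_{k+1}$ and $\bar x_k$, and set
\[
 p_k=2L(u_k-\bar x_k),\qquad u_{k+1}=u_k-r\,p_k/\norm{p_k},
\]
with no move if $p_k=0$. Finally, choose $\hat k$ uniformly among the $n/2$ indices with the smallest $\norm{p_k}$, and return $u_{\hat k}$.

Assume that the epochs satisfy Lemma~\ref{lem:epoch}. We claim that
\begin{equation}\label{eq:inv}
 \E\norm{w_k-z^*(u_k)}^2\le32\varrho^2\qquad\text{for every }k.
\end{equation}
The warm-up gives this for $k=0$. If it holds at $k$, Lemmas~\ref{lem:move} and~\ref{lem:epoch} bound the next value by $2(4+8)\varrho^2+4\varrho^2$.

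Put $\tau_k=\norm{p_k-\nabla P(u_k)}$. Lemma~\ref{lem:epoch} gives $\E\tau_k^2\le284\eps^2$. Inserting $x^*(u_k)$ in the definition of $P(u_{k+1})$ yields
\[
 P(u_{k+1})\le P(u_k)+\ip{\nabla P(u_k)}{u_{k+1}-u_k}+Lr^2\le P(u_k)-r\norm{p_k}+r\tau_k+Lr^2.
\]
Since $P(0)-\inf P\le\Delta$, every run satisfies
\[
 \norm{p_{\hat k}}\le\frac2n\sum_k\norm{p_k}\le4\eps+\frac2n\sum_k\tau_k.
\]
Given the run, each index is selected with probability at most $2/n$. Consequently $\E\tau_{\hat k}^2\le568\eps^2$, and
\begin{equation}\label{eq:out}
 \E\norm{\nabla P(u_{\hat k})}^2\le C\eps^2,\qquad \E\norm{w_{\hat k}-z^*(u_{\hat k})}^2\le64\varrho^2.
\end{equation}

Under BV, use plain epochs throughout. As $\sigma^2\ge\kappa_\eps\eps^2$, the total cost, including the warm-up, is $O(n\kappa_\eps\sigma^2/\eps^2)$. To remove the constant in \eqref{eq:out}, run the method with $2^{-i_0}\eps$ for a universal integer $i_0$. The hypotheses remain valid, and $\kappa_\eps$ grows by at most a factor $4^{i_0}$.\qed

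\section{Proof of Theorem~\ref{thm:as}}\label{app:as}
\paragraph{Lower bound.}
The function $W$ is nonincreasing beyond $r_\sigma$, so its supremum is attained at some $r\in[\eps/L,r_\sigma]$. Apply Proposition~\ref{prop:lb} there with $\tilde\sigma=c_1\min\{\sigma,L\rho(r)\}$. Apply it again with $r=\eps/L$ and $\tilde\sigma=0$. Together these give \eqref{eq:asl}.

\paragraph{The estimator.}
Keep the outer method and the notation of Appendix~\ref{app:bv}. Let $J\ge0$ be least with $L\rho(2^Jr)\ge\sigma$. For $0\le j\le J$, set
\[
 \sigma_j=\min\{\sigma,L\rho(2^jr)\},\qquad \Sigma=\sum_{j=0}^J2^{-j/2}\sigma_j,\qquad
 M_j=\Bigl\lceil\frac{200\,\Sigma\,2^{j/2}\sigma_j}{\nu^2\varrho^2}\Bigr\rceil.
\]
The \emph{level} of $k\ge0$ is the largest $j\le J$ such that $2^j$ divides $k$. Before epoch $k$, of level $j$, use $M_j$ fresh seeds to compute
\[
 g_k=
 \begin{cases}
 M_J^{-1}\sum_lG(w_k;\xi_l),&j=J,\\[3pt]
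 g_{k-2^j}+M_j^{-1}\sum_l\bigl[G(w_k;\xi_l)-G(w_{k-2^j};\xi_l)\bigr],&j<J.
 \end{cases}
\]
Within the epoch, estimate $\nabla f(z_i)$ by $g_k+G(z_i;\xi)-G(w_k;\xi)$, with a fresh seed in each step. The conditional variance is at most $L^2\norm{z_i-w_k}^2$, and the bias is $e_k=g_k-\nabla f(w_k)$.

\paragraph{Accuracy.}
We prove $\E\norm{e_k}^2\le\nu^2\varrho^2$ and \eqref{eq:inv} by a joint induction. Suppose \eqref{eq:inv} holds up to time $k$. For any $k'\le k$ of level $j<J$, the centers $u_{k'}$ and $u_{k'-2^j}$ are at most $2^jr$ apart. Lemma~\ref{lem:move} gives
\[
 \E\norm{w_{k'}-w_{k'-2^j}}^2\le3\bigl(64\varrho^2+2\rho(2^jr)^2\bigr)\le200\rho(2^jr)^2.
\]
By \eqref{eq:as}, the new sampling error at time $k'$ has second moment at most $200\sigma_j^2/M_j$. The variance assumption gives the same bound at level $J$.

Subtracting $2^j$ from an index of level $j<J$ strictly raises its level. Hence $e_k$ is a sum of such sampling errors, with at most one from each level. Each is centered given everything drawn before it, so they are orthogonal in $L^2$. Therefore
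\[
 \E\norm{e_k}^2\le\sum_{j=0}^J\frac{200\sigma_j^2}{M_j}\le\nu^2\varrho^2.
\]
Lemma~\ref{lem:epoch} now applies to epoch $k$, which gives \eqref{eq:inv} at $k+1$. This closes the induction, and \eqref{eq:out} follows.

\paragraph{Number of calls.}
We have $2^Jr\le2r_\sigma$ and $\eps r_\sigma\le\Delta$, so $2^J\le n$. Level $j$ thus occurs at most $2n/2^j$ times. The estimates $g_k$ cost at most
\[
 \sum_{j=0}^J4n2^{-j}M_j\le8n+800\,n\kappa_\eps\Sigma^2/\eps^2.
\]
The epochs and the warm-up cost $O(n\kappa_\eps^2+\kappa_\eps\sigma^2/\eps^2)$. These costs and $8n$ are absorbed by the last term, because $\Sigma^2\ge\sigma_0^2=\kappa_\eps\eps^2$ and $n\Sigma^2\ge n2^{-J}\sigma^2\ge\sigma^2$. Since
\[
 \Sigma^2=r\Bigl(\sum_{j=0}^J\sqrt{W(2^jr)}\Bigr)^2,\qquad nr\le4\Delta/\eps,
\]
the total has the order claimed in \eqref{eq:asu}.

Finally, replace $\eps$ by $2^{-i_0}\eps$. This does not increase $r_\sigma$, so the hypotheses persist. The series gains $i_0$ terms, each at most $2^{i_0/2}\sqrt{W(\eps/L)}$. The bound therefore changes by a universal factor.\qed

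\section{Proof of Theorem~\ref{thm:primal}}\label{app:primal}
\paragraph{Lower bound.}
Only the added term remains to be proved. Let $\ell=16\eps/L$, $\nu=\mu(8\ell)$ and $\theta=\pm\nu\ell$. For scalars $x,y$, define
\[
 f_\theta(x,y)=\frac L4xy+\theta y-\frac\nu2y^2-\frac L8(|y|-\ell)_+^2.
\]
This function is $L$-smooth. Condition \eqref{eq:conc} follows from the quadratic term when $t\le8\ell$, and from Lemma~\ref{lem:wall} when $t>8\ell$. Also $\Phi\ge0=f_\theta(0,0)$ and $\Phi(0)=\nu\ell^2/2\le16\eps^2/L\le\Delta$. If $\theta x\ge0$, the inner maximizer has magnitude at least $\ell$, so $|\Phi'(x)|\ge4\eps$.

Let the oracle add $\xi\sim\mathcal N(0,\sigma^2)$ to $\partial_yf_\theta$. The instance lies in $\AS\subseteq\BV$, and each round reveals only $\theta+\xi$. By Pinsker's inequality, after $N\le\sigma^2/(4\nu\ell)^2$ calls the two output laws are within total variation $1/4$. For one of the signs, $\theta\hat x\ge0$ has probability at least $3/8$. Then $\E|\Phi'(\hat x)|\ge3\eps/2$, as required.

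\paragraph{Upper bound.}
Run the BV or AS method, and fix $u=u_{\hat k}$ and $z^*=(x^*,y^*)=z^*(u)$. With $r=\eps/L$ and $\nu'=\mu(r)$, the pair $(\nu',r)$ is admissible. By \eqref{eq:out}, a warm-up from $w_{\hat k}$ with $I=\lceil\log_2(4\kappa_\eps)\rceil$ reaches mean squared distance at most $16r^2$.

Run one more plain epoch $z_0,\dots,z_m$ with this pair, and output $\bar x$. Since $I=O(\kappa_\eps)=O(\sigma^2/\eps^2)$, \eqref{eq:warm} bounds the added cost by $O(L^2\sigma^2/(\nu'\eps)^2)$. Put
\[
 \bar H=\frac1m\sum_{i<m}\ip{V_u(z_i)}{z_i-z^*},\qquad
 \bar V=\frac1m\sum_{i<m}V_u(z_i)=\frac{z_0-z_m}{\eta m}-\frac1m\sum_{i<m}\omega_i.
\]
Lemma~\ref{lem:epoch} gives $\E\bar H\le C\nu'r^2$ and $\E\norm{\bar x-x^*}^2\le Cr^2$. Moreover, $\E\norm{\bar V}^2\le C\nu'^2r^2$, because $d_0,d_m\le16r^2$, $\eta m\ge6/\nu'$, $\E\norm{\omega_i}^2\le L^2r^2$ and $m\ge(L/\nu')^2$.

Let $\tilde y$ maximize $f(\bar x,\cdot)$, and set $t=\norm{\tilde y-y^*}$ and $\tilde z=(x^*,\tilde y)$. Convexity, concavity and the saddle inequalities give
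\begin{align*}
 \bar H+\norm{\bar V}\,t&\ge\frac1m\sum_{i<m}\ip{V_u(z_i)}{z_i-\tilde z}\ge F_u(\bar x,\tilde y)-F_u(z^*)\\
 &\ge F_u(\bar x,\tilde y)-F_u(\bar x,y^*)\ge\tfrac12\mu(t)t^2\ge\tfrac{\nu'}2(t^2-r^2).
\end{align*}
By Young's inequality, $t^2\le2r^2+4\bar H/\nu'+4\norm{\bar V}^2/\nu'^2$, so $\E t^2\le Cr^2$. Finally,
\[
 \norm{\nabla\Phi(\bar x)-\nabla P(u)}=\norm{\nabla_xf(\bar x,\tilde y)-\nabla_xf(z^*)}\le L\bigl(\norm{\bar x-x^*}+t\bigr).
\]
Together with \eqref{eq:out}, this gives $\E\norm{\nabla\Phi(\bar x)}^2\le C\eps^2$. Rescaling $\eps$ as in the previous two appendices completes the proof.\qed

\end{document}
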